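\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage,enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lcm}{lcm}

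\title{A trade-off between list size and hypothesis length\\ in list replicability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every class of $M$ binary concepts on $N$ points can be learned list replicably, at every accuracy, with a list of size polylogarithmic in $M$ and $N$. We show that such learners cannot always make do with polynomially many hypotheses. For an explicit class of at most $N$ concepts on $N$ points, every learner with polylogarithmic list size $L$ and error below $1/L$ has $N^{\Omega(\log N/\log\log N)}$ possible outputs. More generally, at list size $L$ and error below $1/L$, the worst-case number of bits needed to describe the output is $\Theta(\log M\log N/\log L)$, for all $L$ between a fixed polylogarithm of $M,N$ and $\min(M,N)^{1/6}$.

We also determine, up to a factor $O(\log^2M\log N)$, the optimal list size for every finite class $\cC$, every output class $\cH\supseteq\cC$ and every error $\eps$. It is the minimum of $1/\eps$ and the strong consistency dimension, the parameter that governs exact learning from equivalence queries.
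\end{abstract}

\section{Introduction}

A learner is \emph{list replicable} with list size $L$ if, for each realizable distribution, its output lies with high probability among $L$ accurate hypotheses that do not depend on the sample~\cite{CMY,DPVV}. The \emph{list replicability number} $\LR(\cC)$ of a concept class is the least $L$ that can be achieved at every accuracy.

The worst case for a class of $M$ concepts on $N$ points is now understood. Zhang~\cite{Zhang1} gave the bound $\LR(\cC)=O(\log^2M\log N)$, and Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{Polylog} found a short proof of it. Zhang~\cite{Zhang2} then proved the optimal bound $O(\log M\log N)$ conjectured in~\cite{SignRank}.\footnote{Logarithms written $\log$ are binary, and those written $\ln$ are natural.}

The learners behind these bounds are improper. An ordinary learner names a concept, which takes $\log M$ bits, whereas the learner of~\cite{Polylog} returns a weighted vote of the entire class. Some improperness is known to be necessary: Chase, Moran and Yehudayoff~\cite{CMY} showed that a proper learner for $N$ singletons needs lists of size $N-1$, and Zhang~\cite{Zhang2} gave a similar example for outputs in $\cC\cup-\cC$. For singletons, however, one extra hypothesis brings the list size down to two. This leaves open whether the polylogarithmic bounds can always be attained with polynomially many hypotheses, that is, with outputs of $O(\log M+\log N)$ bits.

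We show that they cannot, and we find the trade-off between the size of the list and the length of the output. Write $\LR_\cH(\cC,\eps)$ for the optimal list size at error $\eps$ when all outputs must lie in $\cH$, and $\LR_\cH(\cC)$ for its supremum over $\eps>0$ (see Definition~\ref{def:lr}). Throughout the paper,
\[
\Lambda\coloneqq\log^2M\log N .
\]
Our example is the class of periodic sets with a short description. Let $\Per(M,N)$ consist of the functions $[N]\to\{-1,1\}$ that equal $1$ exactly on a set of the form
\[
\{x\in[N]:x\bmod q\in B\},\qquad\text{where } q\ge2,\quad\emptyset\ne B\subseteq\Z_q,\quad q^{|B|+2}\le M .
\]

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $K$ such that the following holds for all integers $M\ge8$, $N\ge2$ and $L\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The class $\cC=\Per(M,N)$ has at most $M$ concepts. If $\LR_\cH(\cC,\eps)\le L$ for some $\eps<1/L$, then
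\[
|\cH|\ge\binom Nj,\qquad\text{where } j=\left\lfloor\frac{\log M}{\log(4L\log M\log N)}\right\rfloor-2,
\]
provided that $j\ge1$.
\item If $L>K\Lambda$, then for every class $\cC$ of at most $M$ concepts on $N$ points there is a class $\cH$ with $\LR_\cH(\cC)\le L$ and
\[
\log|\cH|\le\left(1+\frac{2\log N}{\log(L/(K\Lambda))}\right)\log M .
\]
\end{enumerate}
In particular, for $(K\Lambda)^2\le L\le\min(M,N)^{1/6}$ and $0<\eps<1/L$, the least value of $\log|\cH|$ that permits list size $L$ at error $\eps$ is, in the worst case over $\cC$,
\begin{equation}\label{eq:tradeoff}
\Theta\!\left(\frac{\log M\log N}{\log L}\right).
\end{equation}
\end{theorem}

For $\Per(N,N)$, a polylogarithmic bound on $\LR_\cH$ thus requires $N^{\Omega(\log N/\log\log N)}$ hypotheses, and polynomially many hypotheses force $\LR_\cH=N^{\Omega(1)}$. To our knowledge, no superpolynomial lower bound on the number of hypotheses was known. When $\Lambda^{\omega(1)}\le L\le\min(M,N)^{o(1)}$, the two parts of the theorem place the constant in~\eqref{eq:tradeoff} between $1-o(1)$ and $2+o(1)$.

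The proof applies to any prescribed output class. Call a set of labeled examples \emph{$t$-consistent} if each of its subsets of size at most $t$ is consistent with some concept in $\cC$. The \emph{strong consistency dimension} $\SC(\cC,\cH)$ is the least $t\ge2$ such that every $t$-consistent set is consistent with some hypothesis in $\cH$. Apart from the convention $t\ge2$, this Helly-type parameter is due to Balc\'azar, Castro, Guijarro and Simon~\cite{BCGS}; see also~\cite{CF}.

\begin{theorem}\label{thm:char}
Let $\cC\subseteq\cH\subseteq\{-1,1\}^X$ with $|\cC|=M\ge2$ and $|X|=N\ge2$, and put $s=\SC(\cC,\cH)$. For every $0<\eps\le1$,
\[
\min\{s-1,\,1/\eps\}\le\LR_\cH(\cC,\eps)\le K\Lambda\cdot\min\{s,\,1/\eps\}.
\]
\end{theorem}

If $\cH$ contains all functions, then $s=2$ and we recover the theorem of~\cite{Zhang1,Polylog}, though not the sharper bound of~\cite{Zhang2}. If $\cH=\cC$, we obtain a proper learner with list size $K\Lambda/\eps$. Hence the restriction $\eps<1/L$ in Theorem~\ref{thm:main} is necessary up to the factor $K\Lambda$.

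The quantity $\LR_\cH(\cC)$ was given a topological characterization in~\cite{Simplicial}. The closest precedent for our lower bound is in~\cite{CMY}, where a fixed-point theorem shows that the proper list size is at least the hollow star number minus one. This is essentially the case $\cH=\cC$, $\eps\to0$ of Theorem~\ref{thm:char}. That argument starts from a set of examples all of whose proper subsets are realizable. For Theorem~\ref{thm:main}, we need to handle sets of $N$ examples of which only very small subsets are known to be realizable.

Theorem~\ref{thm:char} connects list replicability to exact learning. The number $Q$ of equivalence queries from $\cH$ needed to learn $\cC$ satisfies $s\le Q=O(s\log M)$~\cite{BCGS}. Therefore
\[
\Omega(Q/\log M)\le\LR_\cH(\cC)\le K\Lambda Q .
\]
Lower bounds for equivalence queries consequently transfer to list replicability. For example, $n$-state automata on words of length $n$ have polynomial list replicability number. Yet a learner that outputs automata, and keeps a polynomial list at every accuracy, must use $2^{\Omega(n/\log n)}$ states (Proposition~\ref{prop:dfa}).

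Finally, we determine how far the weighted vote of~\cite{Polylog} can be shortened. For odd $r$, let $\Maj_r$ be the class of pointwise majority votes of $r$ concepts of $\cC$, with repetitions allowed.

\begin{theorem}\label{thm:maj}
For every $k\ge1$, every class of $M\ge2$ concepts on $N\ge2$ points satisfies
\[
\LR_{\Maj_{2k-1}}(\cC)\le K\Lambda N^{1/k}.
\]
For all $k\ge1$ and $N\ge2$, some class of at most $N$ concepts on $N$ points has $\LR_{\Maj_{2k-1}}(\cC)\ge N^{1/k}/e-2$.
\end{theorem}

For $M\le N$ and three voters, the worst-case list size is thus $\sqrt N$ up to logarithmic factors. We leave open the leading constant in~\eqref{eq:tradeoff}, and whether $\Lambda$ can be replaced by $\log M\log N$ in our upper bounds.

\paragraph{Paper organization.}
Section~\ref{sec:prelims} contains the definitions and Section~\ref{sec:overview} outlines the argument. The general lower bound is proved in Section~\ref{sec:lower}. The upper bounds are proved in Section~\ref{sec:upper}, which completes Theorems~\ref{thm:char} and~\ref{thm:maj}. Theorem~\ref{thm:main} follows in Section~\ref{sec:main}, and Section~\ref{sec:examples} gives two further examples.

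\subsection{Preliminaries}\label{sec:prelims}

Let $\cC=\{c_1,\dots,c_M\}\subseteq\{-1,1\}^X$ with $|X|=N$. An \emph{example} is an element $z=(x,y)$ of $X\times\{-1,1\}$, and $\delta_z$ denotes the point mass at $z$. All hypotheses in this paper are Boolean. A hypothesis $h$ \emph{errs} on $(x,y)$ if $h(x)\ne y$, and it is \emph{consistent} with a set of examples if it errs on none of them.

For a nonnegative measure $\nu$ on examples of total mass at most one, let $\loss_\nu(h)$ be the mass of the examples on which $h$ errs, and write $\ell_i(\nu)\coloneqq\loss_\nu(c_i)$. We call $\nu$ \emph{realizable} if $\ell_i(\nu)=0$ for some $i$. The realizable probability distributions form a compact space $\Delta_\cC$ under the $\ell_1$ metric.

Let $\cP_M$ be the simplex of probability vectors on $[M]$. For $p\in\cP_M$ and an example $z$, define
\[
e_z(p)\coloneqq\sum_{i\in[M]}p_i\,\ell_i(\delta_z),
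\]
the probability that a concept drawn from $p$ errs on $z$. We write $t_+=\max\{t,0\}$.

\paragraph{Topological method.}
As in~\cite{Polylog}, we work with closed covers. A cover has \emph{multiplicity} at most $L$ if no point belongs to more than $L$ of its members.

\begin{definition}\label{def:lr}
For $\cH\subseteq\{-1,1\}^X$ and $\eps>0$, let $\LR_\cH(\cC,\eps)$ be the least multiplicity of a cover $\{R_h\}_{h\in\cH}$ of $\Delta_\cC$ by closed, possibly empty, sets such that $\loss_\mu(h)\le\eps$ for all $\mu\in R_h$. It is infinite if there is no such cover. Put $\LR_\cH(\cC)\coloneqq\sup_{\eps>0}\LR_\cH(\cC,\eps)$.
\end{definition}

\begin{lemma}\label{lem:partition}
If $\LR_\cH(\cC,\eps)\le L$ and $\eps'>\eps$, then there are continuous functions $\varphi_h\colon\Delta_\cC\to[0,1]$, for $h\in\cH$, with the following properties. They sum to one, at most $L$ of them are nonzero at any point, and $\varphi_h(\mu)>0$ implies $\loss_\mu(h)<\eps'$.
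\end{lemma}

\begin{proof}
Take a cover as in Definition~\ref{def:lr}. Any $L+1$ of its members have empty intersection. By compactness, the same is true of their open $\tau$-neighborhoods for some $0<\tau\le\eps'-\eps$. Let $\varphi_h(\mu)$ be proportional to $(\tau-\dist(\mu,R_h))_+$, with $\varphi_h=0$ if $R_h$ is empty. The last property holds because the loss is $1$-Lipschitz in $\mu$.
\end{proof}

The standard correspondence between covers and learners~\cite{CMY,Simplicial} preserves the output class. Suppose that a learner has outputs in $\cH$ and that, for each $\mu\in\Delta_\cC$, some hypothesis of loss at most $\eps$ is output with probability at least $\rho$. Output probabilities are polynomials in $\mu$, so the sets
\[
R_h=\{\mu\in\Delta_\cC:\loss_\mu(h)\le\eps\text{ and $h$ is output with probability at least }\rho\}
\]
form a closed cover of multiplicity at most $1/\rho$. A learner with list size $L$ and failure probability below $1/(L+1)$ admits $\rho>1/(L+1)$, and so gives $\LR_\cH(\cC,\eps)\le L$. Our lower bounds therefore hold for randomized learners with any sample size. Conversely, given a cover, output an $h$ such that $R_h$ contains the empirical distribution. By the choice of $\tau$ above, this has list size $L$ at any error $\eps'>\eps$ once the sample is large enough.

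\subsection{Overview of the proof}\label{sec:overview}

\begin{itemize}
\item \textbf{Short lists force extra hypotheses.}
Suppose that every available hypothesis errs somewhere on a set $S$. Given a distribution, choose a mistake in $S$ for each hypothesis on its list, and move all the mass onto these mistakes. The new distribution has at most $L$ atoms. If $S$ is $(L+1)$-consistent, Brouwer's theorem gives a fixed point of this operation, at which some hypothesis on the list has loss at least $1/L$. For periodic sets, the graph of every sufficiently sparse function is $(L+1)$-consistent. All these functions must therefore be possible outputs.

\item \textbf{Random penalties leave few ties.}
We add a random penalty of size at most $\eta$ to the loss of each concept. Simultaneously for all realizable measures, only $O(\Lambda/\eta)$ concepts then come close to the minimum. As in~\cite{Zhang1,Polylog}, the bound comes from counting empirical measures. The penalties replace the Gibbs weights and the dimension reduction of~\cite{Polylog}.

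\item \textbf{Sparse mixtures.}
A convex program built from the penalties selects, continuously in $\mu$, a mixture of concepts that errs with probability $O(\eta)$ on each example of noticeable mass. By optimality, the mixture is supported on a near tie, so it lies in a low-dimensional skeleton of $\cP_M$. We pull back a fine cover of this skeleton and round the mixtures to hypotheses in $\cH$.
\end{itemize}

\section{A fixed-point lower bound}\label{sec:lower}

The following proposition does not assume that $\cC\subseteq\cH$.

\begin{proposition}\label{prop:helly}
Let $L$ be a positive integer, and suppose that $\LR_\cH(\cC,\eps)\le L$ for some $\eps<1/L$. Then every $(L+1)$-consistent set of examples is consistent with some $h\in\cH$.
\end{proposition}

\begin{proof}
Suppose that $S$ is $(L+1)$-consistent and that each $h\in\cH$ errs on some $z_h\in S$. Let $\Sigma$ be the simplex of all probability distributions on $S$. Apply Lemma~\ref{lem:partition} with $\eps'=1/L$, and define the continuous map
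\[
F\colon\Delta_\cC\to\Sigma,\qquad F(\mu)=\sum_{h\in\cH}\varphi_h(\mu)\,\delta_{z_h}.
\]
Each $F(\mu)$ has at most $L$ atoms.

Points of $\Sigma$ need not be realizable, so we first make them sparse. Fix $z_0\in S$. For $\mu\in\Sigma$, let $\theta(\mu)$ be the $(L+1)$st largest of the numbers $\mu(z)$ with $z\in S\setminus\{z_0\}$, or zero if there are at most $L$ such $z$. Let $\pi(\mu)$ give mass $(\mu(z)-\theta(\mu))_+$ to each $z\ne z_0$, and the remaining mass to $z_0$. The map $\pi$ is continuous. Since $\pi(\mu)$ has at most $L+1$ atoms, all in $S$, it belongs to $\Delta_\cC$. Moreover, $\pi(\mu)=\mu$ whenever $\mu$ has at most $L$ atoms.

By Brouwer's theorem, $F\circ\pi\colon\Sigma\to\Sigma$ has a fixed point $\mu$. It lies in the image of $F$, so it has at most $L$ atoms. Hence $\pi(\mu)=\mu$ and $F(\mu)=\mu$. Choose $h$ with $\varphi_h(\mu)\ge1/L$. Then
\[
\loss_\mu(h)\ge\mu(z_h)=F(\mu)(z_h)\ge\varphi_h(\mu)\ge\frac1L,
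\]
which contradicts Lemma~\ref{lem:partition}.
\end{proof}

\section{Upper bounds with prescribed outputs}\label{sec:upper}

\subsection{Random penalties}

We perturb the losses by exponential random variables, as in the follow-the-perturbed-leader algorithm~\cite{KV} and the graph decompositions of~\cite{MPX}. For a single loss vector, it is well known that this leaves few near ties. We need one perturbation that works for all realizable measures.

\begin{lemma}\label{lem:ties}
There is an absolute constant $K_0\ge1$ with the following property. For every class $\cC$ with $M,N\ge2$ and every $0<\eta\le1$, there are $w_1,\dots,w_M\in[0,\eta]$ and $0<\gamma\le\eta$ such that every realizable measure $\nu$ satisfies
\[
\Bigl|\Bigl\{i\in[M]:\ell_i(\nu)+w_i\le\min_j\bigl(\ell_j(\nu)+w_j\bigr)+\gamma\Bigr\}\Bigr|\le\frac{K_0\Lambda}{\eta}.
\]
\end{lemma}

\begin{proof}
Put $b=\ln(4M)>1$, $\beta=b/\eta$ and $n=\lceil16\beta b\rceil$. Let $G_1,\dots,G_M$ be independent exponential random variables of mean one, and define the \emph{scores}
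\[
\sigma_i(\nu)\coloneqq G_i-\beta\ell_i(\nu).
\]
We will take $w_i=(b-G_i)/\beta$ and $\gamma=1/\beta$. The indices to be counted are then those whose score is within $1$ of the largest score.

\smallskip\noindent\emph{Choosing the perturbation.}
Define
\[
f(x)=\begin{cases}e^{2x}/4&\text{if }x\le0,\\-1&\text{if }x>0.\end{cases}
\]
We claim that $\E e^{f(G_i+y)}\le1$ for every $y\in\R$. This is clear for $y\ge0$. For $y<0$, the variable $G_i+y$ has density $e^{y-x}$ on $[y,\infty)$. Since $e^u-1\le2u$ for $u\in[0,1]$,
\[
\E e^{f(G_i+y)}-1\le\int_y^0\frac{e^{2x}}2\,e^{y-x}\,dx-(1-e^{-1})e^y\le e^y\Bigl(e^{-1}-\frac12\Bigr)<0 .
\]

Introduce a blank symbol $\bot$ with $\delta_\bot=0$. Let $\cN$ be the set of measures $\frac1n\sum_{j=1}^n\delta_{z_j}$ in which each $z_j$ is an example or $\bot$. Then $|\cN|\le(2N+1)^n$. Set
\[
T\coloneqq\ln\bigl(4(b+2)(2N+1)^n\bigr)=O(\Lambda/\eta).
\]
For a fixed $\widehat\nu\in\cN$ and a fixed real number $a$, independence and Markov's inequality show that
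\begin{equation}\label{eq:potential}
\sum_{i\in[M]}f\bigl(\sigma_i(\widehat\nu)-a\bigr)\le T
\end{equation}
fails with probability at most $e^{-T}$. With probability at least $3/4$, it therefore holds for all $\widehat\nu\in\cN$ and all integers $1\le a\le\lceil b\rceil+1$. Also, $\max_iG_i\le b$ with probability at least $1-Me^{-b}=3/4$. Fix an outcome in which both events occur. In particular, $w_i\in[0,\eta]$ for every $i$.

\smallskip\noindent\emph{Passing to an arbitrary measure.}
Let $\nu$ be realizable and put $\sigma^*=\max_i\sigma_i(\nu)$. Since some $\ell_i(\nu)$ is zero, we have $0\le\sigma^*\le b$. Set
\[
a=\lceil\sigma^*\rceil+1,\qquad u_i=a-\sigma_i(\nu)\ge1 .
\]
As $a,b,u_i\ge1$,
\begin{equation}\label{eq:variance}
\beta\ell_i(\nu)=G_i+u_i-a\le b+u_i-1\le bu_i .
\end{equation}

Draw $z_1,\dots,z_n$ independently from $\nu$, assigning any missing mass to $\bot$, and let $\widehat\nu\in\cN$ be the resulting measure. Then $n\ell_i(\widehat\nu)$ is binomial with mean $n\ell_i(\nu)$. The variable $D_i=\sigma_i(\widehat\nu)-\sigma_i(\nu)$ has mean zero and variance at most
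\[
v_i\coloneqq\beta^2\ell_i(\nu)/n\le u_i/16,
\]
by~\eqref{eq:variance}. Chebyshev's inequality and the Chernoff bound for the lower tail of a binomial give
\[
\Pr[|D_i|>u_i]\le\frac1{16},\qquad\Pr[D_i>u_i]\le e^{-u_i^2/(2v_i)}\le e^{-8u_i}.
\]
(If $v_i=0$, both probabilities are zero.)

Now $\sigma_i(\widehat\nu)-a=D_i-u_i$. The value $f(D_i-u_i)$ is at least $e^{-4u_i}/4$ when $|D_i|\le u_i$, equals $-1$ when $D_i>u_i$, and is positive otherwise. Hence
\[
\E f\bigl(\sigma_i(\widehat\nu)-a\bigr)\ge\frac{15}{64}e^{-4u_i}-e^{-8u_i}\ge\frac15e^{-4u_i}.
\]
Averaging~\eqref{eq:potential} over $\widehat\nu$ yields $\sum_ie^{-4u_i}\le5T$. Every index with $\sigma_i(\nu)\ge\sigma^*-1$ has $u_i<3$, so there are at most $5e^{12}T=O(\Lambda/\eta)$ such indices.
\end{proof}

\subsection{Sparse mixtures}

The next lemma removes the dependence on the accuracy. It plays the role of the reweighting step in~\cite{Polylog}, which also uses the optimality condition of a convex program.

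\begin{lemma}\label{lem:sparse}
For all $0<\eta\le1$ and $\theta>0$, there is a continuous map $\Delta_\cC\to\cP_M$, $\mu\mapsto p_\mu$, such that
\[
|\supp(p_\mu)|\le K_0\Lambda/\eta,\qquad\text{and}\qquad e_z(p_\mu)\le2\eta\quad\text{whenever }\mu(z)\ge\theta .
\]
\end{lemma}

\begin{proof}
Take $w$ and $\gamma$ from Lemma~\ref{lem:ties}. Put $g_z(\mu)=2(1-\mu(z)/\theta)_+$, and let $p_\mu$ minimize
\[
\Phi_\mu(p)\coloneqq\langle w,p\rangle+\frac\gamma2\norm{p}_2^2+\max\Bigl\{0,\ \max_z\bigl(e_z(p)-g_z(\mu)\bigr)\Bigr\}
\]
over $\cP_M$. The minimizer is unique by strict convexity. The function $\Phi$ is jointly continuous, so if $\mu_m\to\mu$, every limit point of $p_{\mu_m}$ minimizes $\Phi_\mu$. As $\cP_M$ is compact, $\mu\mapsto p_\mu$ is continuous.

An example outside $\supp(\mu)$ has $g_z(\mu)=2$, so it never attains the outer maximum on $\cP_M$. At the point mass on a concept realizing $\mu$, the value of $\Phi_\mu$ is therefore at most $\eta+\gamma/2\le2\eta$. The three terms of $\Phi_\mu$ are nonnegative, and $g_z(\mu)=0$ when $\mu(z)\ge\theta$. This proves the bound on $e_z(p_\mu)$.

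It remains to bound the support of $p=p_\mu$. By optimality, $\Phi_\mu$ has a subgradient $\xi$ at $p$ with $\langle\xi,p'-p\rangle\ge0$ for all $p'\in\cP_M$. Thus $p_i>0$ implies $\xi_i=\min_j\xi_j$. A subgradient of a finite maximum of affine functions is a convex combination of the gradients of those that attain the maximum. Here each such gradient is either zero or $(\ell_i(\delta_z))_{i\in[M]}$ with $z\in\supp(\mu)$. Consequently,
\[
\xi_i=w_i+\gamma p_i+\ell_i(\nu)
\]
for some nonnegative measure $\nu$ on $\supp(\mu)$ of mass at most one. This measure is realizable. If $p_i>0$, then for every $j$,
\[
\ell_i(\nu)+w_i\le\xi_i\le\xi_j\le\ell_j(\nu)+w_j+\gamma .
\]
By Lemma~\ref{lem:ties}, there are at most $K_0\Lambda/\eta$ such indices $i$.
\end{proof}

\subsection{Rounding to the output class}

For $p\in\cP_M$ and $\alpha>0$, let $S_\alpha(p)\coloneqq\{z:e_z(p)\le\alpha\}$.

\begin{proposition}\label{prop:round}
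Let $0<\alpha<1/2$. Suppose that, for every $p\in\cP_M$, some hypothesis in $\cH$ is consistent with $S_\alpha(p)$. Then $\LR_\cH(\cC)\le3K_0\Lambda/\alpha$.
\end{proposition}

\begin{proof}
Fix $\eps>0$, and apply Lemma~\ref{lem:sparse} with $\eta=\alpha/3$ and $\theta=\eps/N$. Put $d=\lfloor K_0\Lambda/\eta\rfloor$. The vectors in $\cP_M$ with at most $d$ nonzero entries form a finite simplicial complex of dimension at most $d-1$. It has a finite cover $\{Y_a\}$ of multiplicity at most $d$ by nonempty closed sets of $\ell_1$ diameter at most $\eta$: take the closed barycentric stars of the vertices of a fine triangulation.

Choose $p^a\in Y_a$, and let $h_a\in\cH$ be consistent with $S_\alpha(p^a)$. The sets $R_a=\{\mu:p_\mu\in Y_a\}$ form a closed cover of $\Delta_\cC$ of multiplicity at most $d$. If $\mu\in R_a$ and $\mu(z)\ge\theta$, then
\[
e_z(p^a)\le e_z(p_\mu)+\norm{p^a-p_\mu}_1\le3\eta=\alpha,
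\]
so $h_a$ does not err on $z$. Each of the $N$ examples on which $h_a$ errs thus has mass less than $\theta$, and $\loss_\mu(h_a)\le\eps$. Merging the sets that share a hypothesis does not increase the multiplicity, so $\LR_\cH(\cC,\eps)\le d$.
\end{proof}

From now on, $K\coloneqq12K_0$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Let $L=\LR_\cH(\cC,\eps)$. If $L<1/\eps$, then Proposition~\ref{prop:helly} gives $s\le L+1$. This proves the lower bound.

For the upper bound, first take $\alpha=1/(2s)$. A concept drawn from $p$ errs on one of at most $s$ given examples of $S_\alpha(p)$ with probability at most $1/2$. Hence $S_\alpha(p)$ is $s$-consistent, and so it is consistent with a member of $\cH$. Proposition~\ref{prop:round} gives $L\le6K_0\Lambda s$.

Next, apply Lemma~\ref{lem:ties} with $\eta=\eps$. Let $R_{c_i}$ be the set of $\mu\in\Delta_\cC$ for which $\ell_j(\mu)+w_j$ is minimized at $j=i$. These closed sets cover $\Delta_\cC$ with multiplicity at most $K_0\Lambda/\eps$. Comparison with a concept realizing $\mu$ shows that $\ell_i(\mu)\le\eps$ on $R_{c_i}$. Since $\cC\subseteq\cH$, we obtain $L\le K_0\Lambda/\eps$.
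\end{proof}

The upper bound for majority votes uses the familiar device of sampling the voters from a mixture; see~\cite{BCGKT} for its use in query learning.

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
Take $\alpha=N^{-1/k}/4$ and $p\in\cP_M$. Since $\alpha<1/2$, the set $S_\alpha(p)$ contains at most one example for each domain point. The majority of $2k-1$ independent draws from $p$ errs on a given $z\in S_\alpha(p)$ with probability at most
\[
\binom{2k-1}{k}\alpha^k<(4\alpha)^k=\frac1N .
\]
Some member of $\Maj_{2k-1}$ is therefore consistent with $S_\alpha(p)$, and Proposition~\ref{prop:round} gives the upper bound.

For the lower bound, put $t=\lfloor N^{1/k}/e\rfloor-1$. We may assume that $t\ge2$, as the claim is otherwise trivial. Let $m=kt+1$, so that
\[
m\le\binom mk\le(e(t+1))^k\le N .
\]
The domain consists of the $k$-element subsets $A$ of $[m]$, and for $i\in[m]$ we set $c_i(A)=-1$ if and only if $i\in A$. Pad the domain to size $N$ with points on which every concept equals $1$.

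Let $S$ be the set of all examples with label $1$. It is $t$-consistent, because $t$ sets of size $k$ cannot cover $[m]$. On the other hand, the indices of any $k$ voters lie in a common $k$-element set, on which the majority is $-1$. No member of $\Maj_{2k-1}$ is thus consistent with $S$. Proposition~\ref{prop:helly} rules out list size $t-1$, so $\LR_{\Maj_{2k-1}}(\cC)\ge t\ge N^{1/k}/e-2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

A sparse set and a few points outside it are separated by their residues modulo some small number. This is the usual hashing argument, as in~\cite{FKS}. We use the elementary bound $\lcm(1,\dots,Q)\ge2^{Q-1}$, valid for every $Q\ge1$~\cite{Farhi}.

\begin{lemma}\label{lem:periodic}
Let $j,L\ge1$ satisfy $(4jL\log N)^{j+2}\le M$. If $h\colon[N]\to\{-1,1\}$ equals $1$ at exactly $j$ points, then its graph $\{(x,h(x)):x\in[N]\}$ is $(L+1)$-consistent for $\Per(M,N)$.
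\end{lemma}

\begin{proof}
Let $J=h^{-1}(1)$, and let $Y\subseteq[N]\setminus J$ have at most $L+1$ elements. It suffices to find a concept that equals $1$ on $J$ and $-1$ on $Y$. The positive integer
\[
P=\prod_{x\in J}\prod_{y\in Y}|x-y|
\]
is smaller than $N^{2jL}$. Put $Q=\lceil2jL\log N\rceil+1\le4jL\log N$. Then $\lcm(1,\dots,Q)\ge2^{Q-1}>P$, so some $2\le q\le Q$ does not divide $P$.

Let $B$ be the set of residues of $J$ modulo $q$. No element of $Y$ has its residue in $B$, and $q^{|B|+2}\le Q^{j+2}\le M$. The pair $(q,B)$ defines the required concept.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each modulus $q$ with $q^3\le M$, let $j_q$ be the largest integer such that $q^{j_q+2}\le M$. There are at most $q^{j_q}\le M/q^2$ nonempty subsets of $\Z_q$ of size at most $j_q$. Hence $|\Per(M,N)|\le M\sum_{q\ge2}q^{-2}<M$.

The integer $j$ in part~(i) is at most $\log M$, so
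\[
(4jL\log N)^{j+2}\le(4L\log M\log N)^{j+2}\le M .
\]
By Lemma~\ref{lem:periodic} and Proposition~\ref{prop:helly}, the class $\cH$ contains every function that equals $1$ at exactly $j$ points. This proves~(i).

For~(ii), we may assume that $\cC$ has at least two concepts. Take $k=\lceil\log N/\log(L/(K\Lambda))\rceil$ and $\cH=\Maj_{2k-1}$. Theorem~\ref{thm:maj} gives $\LR_\cH(\cC)\le K\Lambda N^{1/k}\le L$, and $|\cH|\le M^{2k-1}$ gives the stated bound.

Finally, suppose that $(K\Lambda)^2\le L\le\min(M,N)^{1/6}$. Then $4L\log M\log N\le L^2$, so
\[
x\coloneqq\frac{\log M}{\log(4L\log M\log N)}\ge\frac{\log M}{2\log L}\ge3,
\qquad j=\lfloor x\rfloor-2\ge\frac x4 .
\]
Since $j\le\log M\le L\le N^{1/6}$, part~(i) gives
\[
\log|\cH|\ge j\log\frac Nj\ge\frac5{48}\cdot\frac{\log M\log N}{\log L}.
\]
Since $L/(K\Lambda)\ge\sqrt L$, the bound in part~(ii) is at most $5\log M\log N/\log L$. This proves~\eqref{eq:tradeoff}.
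\end{proof}

\section{Two further examples}\label{sec:examples}

\subsection{Finite automata}

Theorem~\ref{thm:main} allows any encoding of the output. When the encoding is prescribed, the cost of a short list can be much larger. Let $\mathcal A_n$ be the class of functions on $\{0,1\}^n$ computed by deterministic finite automata with at most $n$ states. Here $\log M=O(n\log n)$ and $\log N=n$, so $\LR(\mathcal A_n)=O(n^2\log n)$ by~\cite{Zhang2}. The automata in the next proof are adapted from Angluin's lower bound for equivalence queries~\cite{Angluin}.

\begin{proposition}\label{prop:dfa}
Let $n\ge2$, and suppose that $\LR_\cH(\mathcal A_n,\eps)\le L$ for a positive integer $L$ and some $\eps<1/L$. Then some $h\in\cH$ is not computed by any deterministic finite automaton with fewer than $2^{m/8}$ states, where
\[
m=\left\lfloor\frac{n-2}{16\log(L+1)}\right\rfloor .
\]
\end{proposition}

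\begin{proof}
We may assume that $m\ge1$. Put $k=\lceil3\log(L+1)\rceil\le4\log(L+1)$. Then $4mk+2\le n$ and $(3/4)^k<1/(L+1)$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{0,1\}^m$. A greedy choice therefore gives a set $W\subseteq\{0,1\}^m$ of size at least $2^{m/8}$ with pairwise distances at least $m/4$.

Consider the words $u_1v_1\cdots u_kv_k$ with $u_b,v_b\in W$, padded with zeros to length $n$. Let $S$ contain such a word with label $1$ if $u_b=v_b$ for all $b$, and with label $-1$ if $u_b\ne v_b$ for all $b$.

For positions $i_1,\dots,i_k\in[m]$, an automaton can check that $u_b$ and $v_b$ agree at position $i_b$ for every $b$. It needs a position counter, one stored bit and two absorbing states, so at most $4mk+2$ states in total. If the positions are independent and uniform, this automaton errs on each example of $S$ with probability at most $(3/4)^k$. By a union bound, $S$ is $(L+1)$-consistent. Proposition~\ref{prop:helly} gives an $h\in\cH$ consistent with $S$.

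Suppose that an automaton with fewer than $|W|$ states computes $h$. From any state, some two distinct words $u,v\in W$ lead to the same state, and then so do $uv$ and $vv$. Choosing such a pair in each of the $k$ blocks in turn produces a negative and a positive example of $S$ that end in the same state. This is a contradiction.
\end{proof}

\subsection{Proper learning}

Our last example shows that the polylogarithmic factor in Theorem~\ref{thm:char} cannot be turned into an additive term. For the parameters below, the proper list size $K\Lambda/\eps$ is optimal up to a factor $O(\log M\log^2(\Lambda/\eps))$. The proof ends with a degree argument for covers of a sphere by subsets of hemispheres; compare~\cite{Sphere}.

\begin{proposition}\label{prop:proper}
Let $d,k\ge1$ and $t\ge2$ be integers, and put $m=kt$ and $\eps=1/(2t)$. There is a class $\cC$ of $M=m^d$ concepts on $N=(dm)^k$ points with
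\[
\LR_\cC(\cC,\eps)\ge d(m-1)\ge\frac{\log M\log N}{4\eps\log^2(\eps^{-1}\log M\log N)} .
\]
\end{proposition}

\begin{proof}
Let $X=([d]\times[m])^k$. For $u\in[m]^d$, put $\Gamma_u=\{(b,u_b):b\in[d]\}$, and let $c_u(x)=-1$ if and only if some entry of $x$ lies in $\Gamma_u$. Let $V$ be the space of real $d\times m$ matrices whose rows sum to zero, and let $v_u$ be the orthogonal projection onto $V$ of the indicator of $\Gamma_u$.

For a unit vector $\xi\in V$, define
\[
a_b=-\min_i\xi(b,i)\ge0,\qquad A=m\sum_ba_b>0,\qquad y_\xi(b,i)=\frac{\xi(b,i)+a_b}{A}.
\]
Then $y_\xi$ is a probability distribution on $[d]\times[m]$ that depends continuously on $\xi$ and vanishes somewhere in each row. Let $\mu_\xi$ be the distribution of $k$ independent draws from $y_\xi$, with label $1$. It is realizable. Since $y_\xi(\Gamma_u)=1/m+\langle\xi,v_u\rangle/A$, the inequality $\langle\xi,v_u\rangle\ge0$ implies
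\[
\loss_{\mu_\xi}(c_u)\ge1-(1-1/m)^k\ge1-e^{-1/t}>\eps .
\]

Let $L=\LR_\cC(\cC,\eps)$. Apply Lemma~\ref{lem:partition} with $\eps'=1-e^{-1/t}$, and put $g(\xi)=-\sum_u\varphi_{c_u}(\mu_\xi)v_u$. Every $u$ that contributes to this sum has $\langle\xi,v_u\rangle<0$, so $\langle\xi,g(\xi)\rangle>0$. The map $g/\norm{g}_2$ is therefore homotopic to the identity of the unit sphere of $V$, and hence is surjective. Its image lies in a finite union of subspaces of dimension at most $L$. It follows that $L\ge\dim V=d(m-1)$.

For the second inequality, note that $d(m-1)\ge dk/(4\eps)$, that $dk=\log M\log N/(\log m\log(dm))$, and that $dm=dkt\le\eps^{-1}\log M\log N$.
\end{proof}

\end{document}
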